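# Threshold sampling under many budgets and the price of one pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample drawn from a stream often has to respect several memory budgets at once, such as quotas on overlapping strata. With a single limit on the number of items, one pass is known to be as accurate as hindsight. With overlapping budgets it is not, since late items can raise the best inclusion probability of items that were already discarded.

We show that the memory needed to make up for this is exactly a factor of two in the worst case. We give an adaptive thresholding scheme that runs in one pass, can be merged in any order, and is substitution compatible. With twice the budgets, its total variance is at most that of every offline 1 substitution compatible scheme. The bound has no error term and no condition on the number or size of the budgets, and it extends to submodular storage costs. When the budgets are large compared with the logarithm of their number, a factor of $2+o(1)$ matches every unbiased sampling design.

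No one pass sampler achieves a smaller factor, even if all weights are equal and all budgets are quotas on strata.

## 1 Introduction

A sampler that summarizes a large data set should have three properties:

- It stays within its memory budgets
- It reads the data once, and its samples can be merged
- It is as accurate as a sampler that saw all the data in advance

When the only budget is a sample size, all three are available. Priority sampling [3] with one extra item has total variance no larger than that of any unbiased offline scheme [10] (see also [2]). VarOpt sampling [1] attains the offline optimum with no extra item.

Ting's adaptive threshold sampling [11], [12] carries the unbiased estimators of priority sampling over to more complicated budgets, including variable item sizes and several simultaneous stratifications. It meets a budget on a stream by lowering thresholds repeatedly. A threshold cannot be raised again, because the items above it are gone. We ask what this irreversibility costs.

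To see that it costs something, take three large groups $A,B,C$ of equal size and unit weights. At most $k$ items may be kept from $A\cup B$, and at most $k$ from $B\cup C$. If the stream ends after $A$ and $B$, the best design keeps $k/2$ items from each. If $C$ arrives as well, the best design keeps $(\sqrt2-1)k$ items from $B$ and $(2-\sqrt2)k>k/2$ from $A$. A sampler cannot be ready for both outcomes. With many budgets such conflicts can recur throughout the stream, and one might expect the loss to grow without bound.

We show that doubling the memory always removes the loss (theorem 4 and corollary 6) and that no smaller factor does (theorem 7). The scheme that achieves this keeps a price for each budget and raises it whenever that budget is exceeded. By contrast, taking the minimum of one priority sampling threshold per budget, as the composition rule of [11] allows, can need a factor of order $\sqrt m$ for $m$ budgets.

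We know of no earlier comparison between one pass and offline variance for overlapping budgets. The closest result is by Nguyen et al. [7], who prove an $\Omega(r)$ variance gap for streaming Neyman allocation over $r$ disjoint strata. There the importance of an old item changes as its stratum's standard deviation changes. Here weights are fixed on arrival, and the difficulty comes from the budgets.

Several of our ingredients are borrowed. The eviction step is the rent collection of Young's Landlord caching algorithm [13], and comparing against a smaller memory goes back to Sleator and Tarjan [9]. Lemma 2 is Myerson's payment calculation [6] applied to a variance. Theorem 3 combines the leave-out argument of [11] with the fact that a clock auction does not look at the winners' bids [5]. What is new is the resulting variance guarantee, in which the usual loss of a caching argument cancels exactly, and the matching lower bound.

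Section 2 sets up the problem, and section 3 expresses variance in terms of the rejected items. Section 4 gives the scheme and its guarantees. Section 5 proves the lower bound, and section 6 gives applications. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $w_i,\ U_i$ | Weight and uniform priority of item $i$ |
| $b_i=w_i^2/U_i^2$ | Bid of item $i$ |
| $\tau_i,\ Z_i,\ W_i$ | Threshold, inclusion indicator, estimation weight |
| $\mathcal J$ | Set of sampled items |
| $a_{ij},\ c(S)$ | Size of item $i$ in budget $j$, memory used by $S$ |
| $k,\ K$ | Offline and one pass capacities |
| $y_j,\ \pi_i$ | Price of budget $j$, charge to item $i$ |
| $V(P)$ | Total variance of the scheme $P$ |

Table 1: Table of symbols

## 2 Basic sampling design

There are $n$ items with weights $w_i>0$. An *unbiased design* $P$ draws a random set $\mathcal J$ and random variables $W_i$ such that $W_i=0$ for $i\notin\mathcal J$ and $\mathbb EW_i=1$. It estimates a sum $\sum_i x_i$ by $\sum_i x_iW_i$. As in [3], [10], its quality is measured by the total variance

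$$V(P)=\sum_i w_i^2\,\mathrm{Var}(W_i).$$

If the $W_i$ are uncorrelated and $|x_i|=w_i$, this is the variance of the estimated sum. If item $i$ is included with probability $p_i$, the Cauchy–Schwarz inequality gives

$$\mathbb EW_i^2\ge 1/p_i. \tag{1}$$

### 2.1 Memory budgets

There are $m$ budgets, and item $i$ has size $a_{ij}\ge0$ in budget $j$. We scale the budgets to a common capacity and write

$$a_j(S)=\sum_{i\in S}a_{ij},\qquad c(S)=\max_j a_j(S).$$

A design has *capacity* $k$ if $c(\mathcal J)\le k$ almost surely. Quotas on strata are the case $a_{ij}\in\{0,1\}$. An item reveals its weight and its size vector $\mathbf a_i=(a_{ij})_j$ when it arrives.

### 2.2 Adaptive threshold sampling

Each item receives an independent priority $U_i$, uniform on $(0,1)$. Other continuous priorities reduce to this case through their distribution functions. A thresholding scheme computes thresholds $\tau_i\in[0,1]$ from the data, the priorities, and possibly further randomness. It sets $Z_i=1(U_i<\tau_i)$, samples the items with $Z_i=1$, and gives them weights $W_i=1/\tau_i$.

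**Definition 1** (Substitution compatibility)**.** *A thresholding scheme is compatible on a set $\lambda$ of items if there is a probability distribution $h_\lambda$ on $(0,1]^\lambda$ such that, for every measurable $\varphi\ge0$,*

$$\mathbb E\Big[\varphi(\mathbf U_\lambda,\tau_\lambda)\prod_{i\in\lambda}Z_i\Big]=\int h_\lambda(d\mathbf t)\int_{0<\mathbf u<\mathbf t}\varphi(\mathbf u,\mathbf t)\,d\mathbf u. \tag{2}$$

*It is $v$ substitution compatible if this holds whenever $|\lambda|\le v$.*

This is the factorization in definition 1 of [11], with the other variables integrated out. That $h_\lambda$ has total mass one is equivalent to $\mathbb E\prod_{i\in\lambda}W_i=1$. Thus 1 substitution compatibility gives an unbiased design. With 2 substitution compatibility the $W_i$ are also uncorrelated, and $\sum_{i\in\mathcal J}x_i^2(1-\tau_i)/\tau_i^2$ is an unbiased variance estimate.

## 3 Variance and the rejected items

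Define the *bid* of item $i$ to be $b_i=w_i^2/U_i^2$. Bids give two expressions for the variance of a thresholding scheme.

**Lemma 2** (Variance identities)**.** *For a 1 substitution compatible scheme, with values in $[0,\infty]$,*

$$\mathbb E\big[b_i(1-Z_i)\big]=w_i^2\,\mathrm{Var}(W_i), \tag{3}$$

$$\mathbb E\min\{b_i,\ w_i^2/\tau_i^2\}=w_i^2+2w_i^2\,\mathrm{Var}(W_i). \tag{4}$$

*Proof.* Write $h=h_{\{i\}}$. Taking $\varphi(u,t)=t^{-2}$ in equation 2 gives $\mathbb EW_i^2=\int t^{-1}h(dt)$. For a measurable set $B\subseteq(0,1)$, equation 2 also gives

$$\Pr(U_i\in B,\ Z_i=0)=|B|-\int|B\cap(0,t)|\,h(dt)=\int|B\cap[t,1)|\,h(dt).$$

Hence

$$\mathbb E\frac{1-Z_i}{U_i^2}=\int h(dt)\int_t^1\frac{du}{u^2}=\int\Big(\frac1t-1\Big)h(dt)=\mathrm{Var}(W_i),$$

which is equation 3. The minimum in equation 4 equals $w_i^2W_i^2+b_i(1-Z_i)$, so equation 4 follows. □

Equation 3 says that total variance is the expected sum of the rejected bids. Two schemes can therefore be compared by running them on the same priorities. We will apply equation 3 to the offline scheme and equation 4 to ours.

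## 4 Rising price sampling

### 4.1 Algorithm

Priority sampling with $K$ items can be described as an auction. A price $y$ rises until only $K$ bids exceed it, and item $i$ gets the threshold $\min\{1,w_i/\sqrt y\}$. For several budgets we keep one price per budget and set

$$\pi_i=\mathbf a_i\cdot\mathbf y,\qquad \tau_i=\min\{1,\ w_i/\sqrt{\pi_i}\}, \tag{5}$$

with $\tau_i=1$ if $\pi_i=0$. Since $U_i<1$, we have $U_i<\tau_i$ exactly when $b_i>\pi_i$.

Fix a capacity $K$ with $c(\{i\})\le K$ for all $i$. A summary is a pair $(S,\mathbf y)$ of stored items and prices. The summary of a single item is $(\{i\},\mathbf 0)$. Algorithm 1 combines the summaries of two disjoint data sets.

**Algorithm 1** Rising price sampling

```
function MERGE((S', y'), (S'', y''))
    y ← coordinatewise maximum of y' and y''
    S ← {i ∈ S' ∪ S'' : b_i > a_i · y}
    while c(S) > K do
        j ← the first budget with a_j(S) > K
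        δ ← min {(b_i − a_i · y) / a_ij : i ∈ S, a_ij > 0}
        y_j ← y_j + δ
        S ← {i ∈ S : b_i > a_i · y}
    end while
    return (S, y)
end function
```

The merges may follow any binary tree chosen independently of the priorities. A stream is the case where each merge adds one item. We call an iteration of the loop a *step*, and each step removes at least one item.

Prices never decrease on the way from a leaf to the root. The final sample is therefore $\{i:b_i>\pi_i\}$, where $\pi_i$ uses the final prices. So the algorithm is a thresholding scheme of capacity $K$ with the thresholds in equation 5. We denote it by $A_K$.

### 4.2 Substitution compatibility

**Theorem 3** (Compatibility)**.** *The scheme $A_K$ is compatible on every set $\lambda$ with $c(\lambda)\le K$, and hence on every set that can occur in the sample.*

*Proof.* Consider the *shadow run* in which the bids in $\lambda$ are replaced by $\infty$. If $a_j(S)>K\ge a_j(\lambda)$, then $S$ has an item outside $\lambda$ with $a_{ij}>0$. So each step has a finite $\delta$ and removes an item. The shadow run thus ends with finite prices and positive thresholds $\tau^\lambda$, and these do not depend on $\mathbf U_\lambda$.

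Now take two bid vectors that agree outside $\lambda$. Suppose that the run on the first ends with charges $\pi_i$, and that both vectors have bids greater than $\pi_i$ for every $i\in\lambda$. We claim that the two runs have the same sets and prices throughout.

Suppose they agree up to some operation. In the first run, the charge to an item $i\in\lambda$ never exceeds $\pi_i$. Such an item therefore passes the next test of its bid under either vector. If the next operation is a step with increment $\delta$ in the first run, the item's charge after the step is still below both of its bids. Its ratio in the definition of $\delta$, if it has one, then exceeds $\delta$ under either vector. So the minimum is attained outside $\lambda$ and is the same in both runs. The claim follows by induction.

Apply the claim with the true run first. It shows that $\lambda\subseteq\mathcal J$ implies $\tau=\tau^\lambda$, and so $U_i<\tau_i^\lambda$ for all $i\in\lambda$. Applied with the shadow run first, it shows that these inequalities imply $\lambda\subseteq\mathcal J$. Equation 2 follows, with $h_\lambda$ the distribution of $(\tau^\lambda_i)_{i\in\lambda}$. □

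### 4.3 Comparison with offline thresholds

**Theorem 4** (Twice the memory suffices)**.** *Let $P$ be any 1 substitution compatible scheme of capacity $k$, which may depend on the entire data set. For every $K>k$ and every merge tree,*

$$V(A_K)\le\frac{K}{2(K-k)}\,V(P).$$

*In particular, $V(A_{2k})\le V(P)$. Moreover, $A_{2k}$ is 2 substitution compatible.*

*Proof.* Since $P$ samples each item with positive probability, $c(\{i\})\le k$ for all $i$. Any two items together then use at most $2k$. By theorem 3, $A_K$ is 1 substitution compatible and $A_{2k}$ is 2 substitution compatible.

Run $P$ and $A_K$ on the same priorities, and let $\mathcal J^*$ be the sample of $P$. Let $r_i=\min\{b_i,\pi_i\}$, where $\pi_i$ is the final charge in $A_K$. Let $\Delta_j$ be the sum of the increments $\delta$ over all steps on budget $j$ in all merges.

Follow the quantity $\min\{b_i,\mathbf a_i\cdot\mathbf y\}$ from the leaf of item $i$ to the root. It starts at $0$, never decreases, and ends at $r_i$. In a step on budget $j$ that begins with $i\in S$, it grows by exactly $a_{ij}\delta$. Every step begins with $a_j(S)>K$, so

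$$\sum_i r_i\ge K\sum_j\Delta_j.$$

The final prices satisfy $y_j\le\Delta_j$, because the maximum of two prices is at most their sum. Therefore

$$\sum_{i\in\mathcal J^*}r_i\le\sum_j y_j\,a_j(\mathcal J^*)\le k\sum_j\Delta_j\le\frac kK\sum_i r_i.$$

Using $r_i\le b_i$ for the other items gives

$$\Big(1-\frac kK\Big)\sum_i r_i\le\sum_{i\notin\mathcal J^*}b_i. \tag{6}$$

By equation 3, the right side has expectation $V(P)$. For $A_K$ we have $w_i^2/\tau_i^2=\max\{w_i^2,\pi_i\}$, so $\min\{b_i,w_i^2/\tau_i^2\}\le w_i^2+r_i$. Equation 4 then gives $\mathbb E\sum_i r_i\ge2V(A_K)$. Taking expectations in equation 6 completes the proof. □

At $K=2k$, inequality 6 loses a factor of two, as is usual for caching arguments. Equation 4 returns that factor. Note also that $P$ need not have an unbiased variance estimate, whereas $A_{2k}$ always has one.

### 4.4 Comparison with arbitrary designs

When budgets are large, offline thresholds can imitate any design with little extra memory. The following lemma combines Rosén's Pareto order sampling [8] with a Chernoff bound.

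**Lemma 5** (From expected to hard budgets)**.** *Suppose $a_{ij}\le1$ for all $i,j$, $0<\epsilon\le1$, and $\epsilon^2k\ge6(2+\ln m)$. Let $p_i\in(0,1]$ satisfy $\sum_i a_{ij}p_i\le k$ for all $j$. Then some 1 substitution compatible scheme of capacity $(1+\epsilon)k+1$ has $\mathrm{Var}(W_i)\le1/p_i-1$ for every $i$.*

*Proof.* See appendix A. □

**Corollary 6.** *Let $a_{ij}$, $\epsilon$ and $k$ be as in lemma 5, and put $K=2(1+\epsilon)k+2$. Then $V(A_K)\le V(P)$ for every unbiased design $P$ with $\mathbb E\,a_j(\mathcal J)\le k$ for all $j$.*

*Proof.* Apply lemma 5 to the inclusion probabilities of $P$. By equation 1, the resulting scheme has total variance at most $V(P)$. Now apply theorem 4. □

The required capacity is $2k+O(\sqrt{k\log 2m})$. It does not depend on the length of the stream or the depth of the merge tree.

## 5 Lower bound

The lower bound applies to a much larger class than thresholding schemes. A *one pass sampler with budget $K$* holds a set $S_t\subseteq S_{t-1}\cup\{t\}$ after item $t$. It chooses this set using private randomness and the weights and sizes of the first $t$ items, including the discarded ones. It must satisfy $\mathbb E\,a_j(S_t)\le K$ for all $t$ and $j$. At the end it must give an unbiased design with $\mathcal J=S_n$. It may know $n$ in advance.

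**Theorem 7** (Twice the memory is necessary)**.** *For every $\eta\in(0,1)$ there are $m$ and $k_0$ with the following property. Let $k\ge k_0$ and $K>0$. For every one pass sampler with budget $K$, there are a stream of unit weight items with $a_{ij}\in\{0,1\}$ and a 1 substitution compatible scheme $P$ of capacity $k$ for that stream such that*

$$V(\text{sampler})>(2-\eta)\frac kK\,V(P).$$

Thus no factor below two can replace the one in theorem 4 or corollary 6. At equal memory, every one pass sampler can be forced to nearly twice the offline variance.

The idea is to give each item a hidden lifetime $\ell$. At each age $\alpha\le\ell$ it has size proportional to $\alpha$ in the current budget. Afterwards it costs nothing more to keep, but it still counts in the variance. With hindsight one keeps it with probability proportional to $1/\ell$, at a total cost of $\sum_{\alpha\le\ell}\alpha/\ell\approx\ell/2$. To match this without knowing $\ell$, a sampler must keep it with probability proportional to $1/\alpha$ at age $\alpha$, at a total cost of $\ell$. Since an item declares all its strata on arrival, we hide its lifetime in a tree of possible futures.

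### 5.1 The streams

Fix integers $T\ge D\ge2$ and a multiple $M$ of $D!$. Let $H=\sum_{\alpha=1}^D1/\alpha$. Take the complete $M$-ary tree with levels $1,\dots,T+D$, the root being at level 1.

A *label* consists of a residue modulo $D$ and, for each internal node, an ordering of its children. Let $N$ be a multiple of the number of labels. A *cohort* is a list of $N$ unit weight items, in a fixed order, in which all labels occur equally often.

An item $i$ in a cohort *born* at a node $u$ has an age $A_i(x)\in\{0,\dots,D\}$ at every node $x$. Its age is 1 at $u$ and 0 outside the subtree of $u$. If it has age $\alpha$ at a node $x$ of that subtree, its ages at the children of $x$ are as follows.

- If $1\le\alpha<D$, its age is 0 at the first $M/(\alpha+1)$ children in its ordering, and $\alpha+1$ at the others.
- If $\alpha=0$ or $\alpha=D$, its age is 0 at all children.

Each node $x$ at level at most $T$ has $D$ strata $(x,q)$, one for each residue $q$. An item $i$ with residue $\rho$ belongs to $(x,q)$ if $\rho-q$ is congruent to one of $1,\dots,A_i(x)$. It thus belongs to exactly $A_i(x)$ strata of $x$. The number $m$ of strata depends only on $D$, $T$ and $M$.

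For a path $\sigma=(\sigma_1,\dots,\sigma_{T+D})$ from the root to a leaf, the stream has $T$ rounds. Round $t$ presents a cohort born at $\sigma_t$. So $n=TN$, and the first $t$ rounds depend only on $\sigma_1,\dots,\sigma_t$. The *lifetime* $\ell_i$ is the largest age of item $i$ along $\sigma$.

We use two kinds of averaging. We either fix the path and draw a uniform label, or fix the label and draw a uniform path. In both cases an item of age $1\le\alpha<D$ reaches age $\alpha+1$ with probability $\alpha/(\alpha+1)$. Hence

$$\Pr(\ell\ge\alpha)=1/\alpha\quad(1\le\alpha\le D),\qquad\mathbb E\ell=H. \tag{7}$$

### 5.2 Sampling with hindsight

**Lemma 8.** *Let $\kappa>0$ and $N\ge2D\kappa$. For every path $\sigma$ there are $p_i\in(0,1]$ that sum to at most $\kappa$ over each stratum and satisfy*

$$\sum_i\frac1{p_i}=\frac M{M-1}\cdot\frac{TN^2H(H+1)}{2D\kappa}.$$

*Proof.* Set $p_i=\theta/\ell_i$, where

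$$\theta=\frac{M-1}M\cdot\frac{2D\kappa}{N(H+1)}\le1.$$

By equation 7, $\sum_i1/p_i=TNH/\theta$, which is the stated value.

Let $A^s(x)$ and $\ell^s$ be the age and lifetime of an item of round $s$ with a uniform label. Its residue is uniform and independent of both. So the sum of the $p_i$ over a stratum $(x,q)$ is $(N\theta/D)L(x)$, where

$$L(x)=\sum_{s=1}^T\mathbb E\frac{A^s(x)}{\ell^s}.$$

It suffices to show that $L(x)\le\frac M{M-1}\cdot\frac{H+1}2$.

First let $x=\sigma_t$. Only rounds $s\le t$ contribute, and $A^s(x)=\alpha\,1(\ell^s\ge\alpha)$ with $\alpha=t-s+1$. All the $\ell^s$ have the same distribution, so

$$L(\sigma_t)\le\mathbb E\sum_{\alpha=1}^{\ell}\frac\alpha\ell=\frac{H+1}2.$$

Now let $x$ be off the path. Let $\sigma_t$ be its last ancestor on the path, and let $x'\ne\sigma_{t+1}$ be the child of $\sigma_t$ on the way to $x$. Again only rounds $s\le t$ contribute.

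The lifetime $\ell^s$ depends only on the orderings at nodes of the path. Averaging over the ordering at any node on the way from $x'$ to $x$ does not increase the expected age, since an age $\alpha$ becomes $\alpha+1$ with probability at most $\alpha/(\alpha+1)$ and otherwise becomes 0. Thus $\mathbb E[A^s(x)/\ell^s]\le\mathbb E[A^s(x')/\ell^s]$.

Next, condition on the position of $\sigma_{t+1}$ in the ordering at $\sigma_t$, and on the orderings at all other nodes. This determines $\ell^s$ and $\alpha=A^s(\sigma_t)$. The position of $x'$ is uniform over the other $M-1$ positions. At most $M\alpha/(\alpha+1)$ of them give age $\alpha+1$, and the rest give age 0. So the conditional mean of $A^s(x')$ is at most $\alpha M/(M-1)$. Summing over $s$ gives $L(x)\le\frac M{M-1}L(\sigma_t)$. □

### 5.3 Sampling in one pass

**Lemma 9.** *For every one pass sampler with budget $K$, there is a path $\sigma$ on whose stream*

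$$\sum_i\mathbb EW_i^2\ge\frac{(T-D+1)^2N^2(H-1)^2}{TDK}.$$

*Proof.* Consider only the $(T-D+1)N$ items in rounds $s\le T-D+1$, each identified by its position in the stream. For such an item $i$ and $1\le\alpha\le D$, let $p_{i\alpha}$ be the probability, over the sampler's randomness, that $i$ is held at the end of round $s+\alpha-1$. This is a function of $\sigma_1,\dots,\sigma_{s+\alpha-1}$, and unbiasedness makes it positive.

Add the budgets of the $D$ strata of $\sigma_t$ at the end of round $t$, and then sum over $t\le T$. For every path this gives

$$\sum_{i,\alpha}1(\ell_i\ge\alpha)\,\alpha\,p_{i\alpha}\le TDK. \tag{8}$$

Discarded items do not return, so the final inclusion probability of $i$ is at most $p_{i\ell_i}$. Equation 1 gives $\mathbb EW_i^2\ge1/p_{i\ell_i}$.

Now draw $\sigma$ uniformly. The nodes $\sigma_1,\dots,\sigma_{s+\alpha-1}$ determine both $p_{i\alpha}$ and whether $\ell_i\ge\alpha$. If $\ell_i\ge\alpha$, the conditional probability that $\ell_i=\alpha$ is at least $1/(\alpha+1)$. Let $X$ be the average of $\sum_i\mathbb EW_i^2$ over paths. Then

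$$X\ge\mathbb E_\sigma\sum_{i,\alpha}\frac{1(\ell_i\ge\alpha)}{(\alpha+1)\,p_{i\alpha}}. \tag{9}$$

Multiply equation 9 by the expectation of equation 8 and apply the Cauchy–Schwarz inequality. With equation 7, this gives

$$X\cdot TDK\ge\Big(\sum_{i,\alpha}\frac1\alpha\sqrt{\frac\alpha{\alpha+1}}\Big)^2\ge\big((T-D+1)N(H-1)\big)^2,$$

since each summand is at least $1/(\alpha+1)$. Some path attains at least the average. □

*Proof of theorem 7.* Choose $D$, then $T$ and $M$, and then $\epsilon\in(0,1]$ so that

$$\Gamma=\frac2{1+\epsilon}\cdot\frac{(H-1)^2}{H(H+1)}\cdot\Big(\frac{T-D+1}T\Big)^2\cdot\frac{M-1}M>2-\eta.$$

This is possible because $H\to\infty$ as $D\to\infty$, and it fixes $m$. Put $\kappa=(k-1)/(1+\epsilon)$. Choose $k_0$ so that every $k\ge k_0$ satisfies $\epsilon^2\kappa\ge6(2+\ln m)$ and $\Gamma(k-1)>(2-\eta)k$.

For a large $N$, take the path given by lemma 9. Lemmas 8 and 5 give a scheme $P$ of capacity $(1+\epsilon)\kappa+1=k$ whose total variance is at most the sum in lemma 8. The sampler's total variance is at least the bound in lemma 9 minus $TN$. As $N\to\infty$, the ratio of this lower bound to the sum in lemma 8 tends to $\Gamma(k-1)/K$. This exceeds $(2-\eta)k/K$, so any sufficiently large $N$ proves the theorem. □

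## 6 Sampling Applications

### 6.1 Distributed sampling

Workers can run algorithm 1 on disjoint parts of the data without communicating. Each sends its sample, with the bids, and its price vector. Theorem 4 compares the merged sample with a central scheme that sees all the data. The same factor of two therefore pays for both streaming and distribution, however many levels of merging there are.

### 6.2 Stratified sampling

For quotas on strata, write $t_j=y_j^{-1/2}$ for the threshold of stratum $j$. Equation 5 becomes

$$\tau_i=\min\Big\{1,\ w_i\Big(\sum_{j\ni i}t_j^{-2}\Big)^{-1/2}\Big\}.$$

Thresholds are thus combined by adding their inverse squares.

An alternative is to draw a priority sample of size $K\ge2$ in each stratum and give each item the minimum of its thresholds. This respects the quotas and is substitution compatible [11, theorem 11], but it can be far less accurate. Let $N$ unit weight items belong to all $m$ strata, and give each stratum $N/\sqrt m$ further items of its own, with $m$ and $N$ chosen to make this an integer.

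Independent sampling with $k/2$ expected items from each of these $m+1$ groups has total variance at most $4N^2/k$. By corollary 6, rising prices match this with capacity $(2+o(1))k$ as $k\to\infty$.

Under the minimum rule, the threshold of an unshared item is the $K$th smallest of the $n'\ge N$ other priorities in its stratum. Hence $\mathbb EW_i^2=n'/(K-1)\ge N/K$, and the total variance is at least $\sqrt m\,N(N/K-1)$. For large $N$, the minimum rule needs $K\ge(1-o(1))\sqrt m\,k/4$ to reach the same accuracy.

### 6.3 Shared storage

Sampled records may share dictionary entries or deduplicated blocks that are stored only once. The memory $c(S)$ is then a monotone submodular function with $c(\emptyset)=0$. Keeping a price for every linear budget that describes $c$ would be impractical, but it is enough to keep a charge $\pi_i$ with each stored item.

Charges start at zero and are unchanged when two stored sets are united. While $c(S)>K$, list $S$ as $i_1<\dots<i_s$ and put

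$$a(i_l)=c(\{i_1,\dots,i_l\})-c(\{i_1,\dots,i_{l-1}\}),$$

with $a(i)=0$ for $i\notin S$. Raise each charge $\pi_i$ by $a(i)\delta$, taking the smallest $\delta$ at which some stored item's charge reaches its bid. Discard the items whose charge has reached their bid. The final thresholds are again $\min\{1,w_i/\sqrt{\pi_i}\}$.

**Theorem 10** (Submodular memory)**.** *For every monotone submodular $c$ with $c(\emptyset)=0$, theorems 3 and 4 hold for this variant.*

*Proof.* Write $a(X)=\sum_{i\in X}a(i)$. The sum over $S$ telescopes to $a(S)=c(S)>K$. Submodularity and monotonicity give the standard bound $a(X)\le c(X\cap S)\le c(X)$ for every set $X$ [4].

If $c(\lambda)\le K$, then $a(\lambda)<a(S)$, so every step of the shadow run is finite. The vector $a$ depends only on the set $S$, and charges never decrease. The induction in theorem 3 therefore applies unchanged.

For theorem 4, let $\Delta$ be the sum of all increments. Charges never exceed bids, so $r_i=\pi_i$. A step adds $a(S)\delta\ge K\delta$ to $\sum_i r_i$, of which $a(\mathcal J^*)\delta\le k\delta$ falls on $\mathcal J^*$. Hence $\sum_i r_i\ge K\Delta$ and $\sum_{i\in\mathcal J^*}r_i\le k\Delta$. This gives equation 6, and the rest of the proof is the same. Pairs fit in capacity $2k$ because $c$ is subadditive. □

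The same proof covers linear budgets, with $a(i)=a_{ij}$ for $i\in S$ and $j$ the first exceeded budget. The price vector can therefore be dropped when $m$ is large.

## 7 Conclusion

A one pass sampler can lower its thresholds but cannot raise them. Under general memory budgets, the worst case cost of this restriction is exactly a factor of two in memory. Rising price sampling attains that factor while keeping the mergeability, uncorrelated weights, and unbiased variance estimate of priority sampling.

The guarantee concerns total variance and does not compare each subset sum separately. The lower bound uses a very large number of strata. We have not determined the best factor for a fixed number of budgets, or for submodular costs alone.

## A Proofs

**Lemma 5** (From expected to hard budgets)**.** *Suppose $a_{ij}\le1$ for all $i,j$, $0<\epsilon\le1$, and $\epsilon^2k\ge6(2+\ln m)$. Let $p_i\in(0,1]$ satisfy $\sum_i a_{ij}p_i\le k$ for all $j$. Then some 1 substitution compatible scheme of capacity $(1+\epsilon)k+1$ has $\mathrm{Var}(W_i)\le1/p_i-1$ for every $i$.*

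*Proof.* Put $\gamma=1+\epsilon$ and $s=\epsilon k\ge12$. Define

$$R_i=\frac{(1-p_i)U_i}{p_i(1-U_i)},\qquad F_i(g)=\frac{gp_i}{1-p_i+gp_i},\qquad F_i(\infty)=1.$$

For $g>0$, we have $R_i<g$ exactly when $U_i<F_i(g)$. Let

$$G_i=\sup\big\{g>0:\ c(\{i\}\cup\{l\ne i:R_l<g\})\le\gamma k+1\big\},\qquad\tau_i=F_i(G_i).$$

For small $g$, the set inside $c$ contains only $i$ and items with $p_l=1$, so it uses at most $k+1$. Hence $G_i>0$. The threshold $\tau_i$ is then positive and independent of $U_i$, so the scheme is 1 substitution compatible.

To check the capacity, let $i$ be a sampled item with the largest $R_i$, and take $g\in(R_i,G_i)$. The set in the definition of $G_i$ then contains the sample and uses at most $\gamma k+1$.

Since $\mathrm{Var}(W_i)=\mathbb E[1/\tau_i]-1=(1/p_i-1)\,\mathbb E[1/G_i]$, it remains to show that $\mathbb E[1/G_i]\le1$.

Fix $0<g\le\gamma$ and let $B_l=1(R_l<g)$. If $G_i<g$, then $\sum_l a_{lj}B_l>\gamma k$ for some $j$. For $a\in[0,1]$, Jensen's inequality and the bound $1-p+gp\ge g^p$ give

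$$\mathbb E(\gamma/g)^{aB_l}\le\Big(\frac{1+\epsilon p_l}{1-p_l+gp_l}\Big)^a\le(e^\epsilon/g)^{ap_l}.$$

The $B_l$ are independent and $e^\epsilon/g\ge1$. Markov's inequality and a union bound therefore give

$$\Pr(G_i<g)\le m\,(e^\epsilon/g)^k(g/\gamma)^{\gamma k}=m\,(e^\epsilon/\gamma)^k(g/\gamma)^s\le m\,e^{\epsilon^2k/2}(g/\gamma)^s.$$

Let $x_0=m^{1/s}e^{\epsilon/2}\ge1$. Then $\Pr(\gamma/G_i>x)\le(x_0/x)^s$ for $x\ge x_0$, and integrating gives $\mathbb E[\gamma/G_i]\le x_0s/(s-1)$. Finally,

$$\ln\frac{x_0s}{s-1}\le\frac\epsilon2+\frac{2+\ln m}{\epsilon k}\le\frac{2\epsilon}3\le\epsilon\ln2\le\ln\gamma.$$

Hence $\mathbb E[1/G_i]\le1$. □
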